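# A Short Proof of the One-Mobile Loss Bound for Pricing-Based Power and Rate Allocation in the CDMA Downlink

Claude

*Autonomous unpublished manuscript*

***Abstract*—Lee, Mazumdar, and Shroff gave a pricing algorithm for joint power and rate allocation in one cell of a CDMA downlink. Their main result is that its expected throughput falls short of the optimum by at most the throughput of one mobile. In this paper, we give a short, self-contained proof of this result, including the existence of the equilibrium price. We use their assumptions on the packet success probabilities, with each mobile operating at a rate that maximizes its throughput for its power. The proof needs no formula for that rate, no classification of the resulting utility functions, and no convexification. Asymptotic optimality follows when the maximum data rates are uniformly bounded and the optimal throughput tends to infinity.**

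***Index Terms*—CDMA networks, duality, nonconvex optimization, power and rate allocation, pricing.**

## I. Introduction

A CDMA base-station must divide a limited transmission power among mobiles that differ in their channels, transmission schemes, and maximum data rates. Expected throughput is not concave in power, so there may be no price at which the requests of all mobiles add up to the available power. A natural remedy is to admit only some mobiles and let a price divide the power among them. One must then show that such a price exists and that little is lost by rejecting the others.

Several authors have studied problems of this kind. Oh and Wasserman [4] and Rodriguez and Goodman [5] consider the uplink, where they find optimal solutions that drive powers or rates to their limits. Lee, Mazumdar, and Shroff [2], [3] introduce the two-stage scheme just described for the downlink with fixed rates. In [1], they extend it to variable rates. The main result of that paper [1, Sec. III-B] is that the scheme is optimal for the admitted mobiles, is globally optimal unless an explicit condition holds, and always loses at most the throughput of one mobile.

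Related bounds are known in optimization. Dantzig [6] orders knapsack items by value per unit size, which leaves an error of at most one item. Everett [7] shows that Lagrange multipliers certify optimality without convexity. Aubin and Ekeland [8] and Udell and Boyd [9] bound the duality gap of general separable problems by convexification, a subject continued by Dey and Xu [10]. Srivastava and Bullo [11] give approximation algorithms for sigmoid utilities. These works concern other allocations and do not supply the equilibrium price required in [1].

To our knowledge, the only published proof for the algorithm of [1] is the one divided among [1]–[4]. It reduces to full transmission power and eliminates the rates by a formula from [4]. It then uses a lemma of [2] to classify the resulting piecewise utilities as convex or sigmoidal-like. Finally, it invokes the theory developed for such utilities in [2], [3].

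In this paper, we keep the reduction to full power and replace the rest by two short arguments. First, we let each mobile choose its rate and power together. Scaling both up increases any positive net utility, so a profitable optimal choice below full power must use the maximum rate. The assumptions of [1] apply directly at that rate, and the equilibrium price follows. This removes the rate formula, the piecewise utility, and its inflection and tangent points from the proof. Second, one inequality gives both the optimality condition and the loss bound.

The first argument is our main contribution. The alternative "maximum rate or full power" already appears in [1, Prop. 5], as a consequence of the shape analysis; we prove it directly and use it in place of that analysis. The second argument is ordinary weak duality in the manner of [6], [7]. The idea of comparing at the price of the first rejected mobile is taken from [1], [3].

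Two points in the statement of the result need care. We take the optimal rate to mean a throughput-maximizing rate, as in [1, Appendix IV], because the closed form offered for it in [1] needs an additional hypothesis. Also, asymptotic optimality requires a bound on the throughput of a single mobile, which [1] leaves implicit. We show by examples that neither point can be ignored.

Section II gives the model. Section III states the algorithm and the results, whose proofs are in the appendices. Section IV contains the examples and is not used in the proofs. Section V concludes.

## II. System Model

We use the model of [1] for one cell with $M$ mobiles in one time slot. The bit energy to interference density ratio of mobile $i$ is

$$\gamma_i=\frac{W}{R_i}\,\frac{P_i}{\theta\sum_{m\ne i}P_m+A_i},\tag{1}$$

where

- $W>0$ is the chip rate;
- $\theta\ge0$ is the orthogonality factor;
- $P_i$ and $R_i$ are the power and data rate of mobile $i$;
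- $A_i>0$ is its noise plus intercell interference, divided by its path gain.

The total power is limited to $P_T>0$, and the rate of mobile $i$ to $R_i^{\max}>0$. A packet for mobile $i$ succeeds with probability $f_i(\gamma_i)$, where $f_i:[0,\infty)\to[0,1]$. Put

$$E_i(\gamma)=\left(\frac{W}{R_i^{\max}}+\theta\gamma\right)f_i''(\gamma)+2\theta f_i'(\gamma).$$

*Assumptions:*

(a) $f_i$ is increasing.

(b) $f_i$ has a continuous second derivative.

(c) $f_i(0)=0$.

(d) If $\gamma_0>0$ and $E_i(\gamma_0)\le0$, then $E_i(\gamma)<0$ for all $\gamma>\gamma_0$.

*Remark 1:* Assumptions (d) and (e) of [1] say that $E_i$ either has no zero on $(0,\infty)$ or has a single zero, at which it passes from positive to negative. Since $E_i$ is continuous, either alternative implies our (d). Assumptions (a)–(c) are those of [1].

## III. Power and Rate Allocation

The problem is to maximize the expected throughput of the cell:

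$$\text{(A)}\qquad\max\ \sum_{i=1}^M R_if_i(\gamma_i)\quad\text{subject to}\quad\sum_{i=1}^MP_i\le P_T,\quad P_i\ge0,\quad0\le R_i\le R_i^{\max}.$$

A term with $R_i=0$ is zero. We write $T^o$ for the optimal value.

### A. The Pricing Algorithm

When the powers sum to $P_T$, a mobile $i$ with rate $R$ and power $P$ has throughput

$$u_i(R,P)=Rf_i\!\left(\frac{s_i(P)}{R}\right),\qquad s_i(P)=\frac{WP}{\theta(P_T-P)+A_i},\tag{2}$$

with $u_i(0,P)=0$. Since $0\le u_i(R,P)\le R$, this function is continuous on the whole rectangle $B_i=[0,R_i^{\max}]\times[0,P_T]$.

At a price $\lambda\ge0$ per unit power, the largest net utility of mobile $i$ is

$$w_i(\lambda)=\max_{(R,P)\in B_i}\{u_i(R,P)-\lambda P\}\ge0.\tag{3}$$

We call a maximizing pair a *best response*. The *request* $P_i(\lambda)$ is the largest power in a best response. The *maximum willingness to pay* is

$$\lambda_i^{\max}=\sup\{u_i(R,P)/P:(R,P)\in B_i,\ P>0\}.$$

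It is finite, because $f_i(\gamma)/\gamma$ is bounded and $s_i(P)\le WP/A_i$. By definition,

$$w_i(\lambda)=0\quad\text{if and only if}\quad\lambda\ge\lambda_i^{\max}.\tag{4}$$

Maximizing first over $R$ in (3) shows that $P_i(\lambda)$ and $\lambda_i^{\max}$ are the quantities used in [1]. Breaking ties toward the larger power also follows [1], where a mobile that is indifferent at the price $\lambda_i^{\max}$ still requests power.

Number the mobiles so that $\lambda_1^{\max}\ge\cdots\ge\lambda_M^{\max}$. The algorithm of [1] has the following steps.

1. *Mobile selection.* Select mobiles $1,\dots,K$, where
$$K=\max\Big\{1\le j\le M:\sum_{i=1}^jP_i(\lambda_j^{\max})\le P_T\Big\}.\tag{5}$$
The index $j=1$ always qualifies. Write $D(\lambda)=\sum_{i=1}^KP_i(\lambda)$.
2. *Power allocation.* Find an *equilibrium price*, that is, $\lambda^*\ge0$ with $D(\lambda^*)=P_T$. Set $P_i^*=P_i(\lambda^*)$ for $i\le K$ and $P_i^*=0$ for $i>K$.
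3. *Rate allocation.* Choose $R_i^*\in[0,R_i^{\max}]$ to maximize $u_i(\cdot,P_i^*)$.

The output is feasible for (A). We write $T^*$ for its throughput.

### B. Existence of the Equilibrium Price

The next lemma is the only place where Assumption (d) is used.

*Lemma 1:* Under (a)–(d), if $0\le\lambda<\lambda_i^{\max}$, then all best responses of mobile $i$ have the same power.

*Proof:* Given in Appendix I. ■

Hence, the request of a selected mobile cannot jump at a price below $\lambda_K^{\max}$. This is enough to carry out Step 2.

*Proposition 1:* Under (a)–(d), there is an equilibrium price in $[0,\lambda_K^{\max}]$.

*Proof:* Given in Appendix II. ■

### C. Performance of the Allocation

Let $\mu=\lambda_{K+1}^{\max}$ if $K<M$, and let $\mu=0$ if $K=M$.

*Proposition 2:* Assume (a)–(c). Let $\lambda^*$ be any equilibrium price, and put $\nu=\max\{\lambda^*,\mu\}$. Then the output is optimal among the allocations that give power only to mobiles $1,\dots,K$, and

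$$0\le T^o-T^*\le(\nu-\lambda^*)\big(P_T-D(\nu)\big).\tag{6}$$

In particular, the output is optimal for (A) unless

$$K<M\quad\text{and}\quad D(\mu)<P_T<D(\mu)+P_{K+1}(\mu).\tag{7}$$

If (7) holds, then

$$T^o-T^*<\max_{0\le R\le R_{K+1}^{\max}}u_{K+1}\big(R,P_{K+1}(\mu)\big).\tag{8}$$

*Proof:* Given in Appendix III. ■

Condition (7) is condition (8) of [1]. The right side of our (8) is the throughput that the first rejected mobile would obtain from its request. The proof establishes (6) and (8) even with $T^o$ replaced by a Lagrangian upper bound on it.

Let $u^{\max}=\max_i\max_{B_i}u_i$, so that $u^{\max}\le\max_iR_i^{\max}$. Propositions 1 and 2 give $0\le T^o-T^*\le u^{\max}$. Dividing by $T^o$ or by $M$ yields the rest of the result of [1].

*Corollary 1:* Consider systems satisfying (a)–(d) with $M\to\infty$, in which all parameters may depend on $M$. If $u^{\max}/T^o\to0$, then $T^*/T^o\to1$. In particular, if the maximum data rates are uniformly bounded, then $(T^o-T^*)/M=O(1/M)$, and $T^*/T^o\to1$ whenever $T^o\to\infty$.

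*Remark 2:* Mobiles with a fixed rate, which [1] also allows, are covered by taking $B_i=\{R_i^{\max}\}\times[0,P_T]$. The two steps of Appendix I that vary the rate are then unnecessary, and the other steps are unchanged.

## IV. Study of the Hypotheses

### A. Study of the Closed-Form Rate

In [1, Prop. 2], Step 3 is evaluated by the formula

$$R=\min\{R_i^{\max},\ s_i(P)/\gamma_i^*\},\qquad\gamma_i^*=\arg\max_{\gamma\ge1}f_i(\gamma)/\gamma.\tag{9}$$

For $R,P>0$, we have $u_i(R,P)=s_i(P)f_i(\gamma)/\gamma$, where $\gamma=s_i(P)/R$ ranges over $[s_i(P)/R_i^{\max},\infty)$. Thus, (9) is an optimal rate if $f_i(\gamma)/\gamma$ increases on $(0,\gamma_i^*]$ and decreases afterward. This is true of the sigmoid functions simulated in [1]. Whenever (9) is an optimal rate, our results apply to it unchanged. However, the assumptions of [1] alone do not ensure this.

*Example 1:* Let $M=n^2$, $\theta=0$, $W=P_T=R_i^{\max}=1$, $A_i=1/n$, and $f_i(\gamma)=1-e^{-\gamma}$. The assumptions hold, and $\gamma_i^*=1$. Formula (9) keeps $\gamma_i\ge1$ for every mobile with positive power, so any allocation that uses it has throughput at most $(1-e^{-1})n$. Equal powers with unit rates give $n^2(1-e^{-1/n})\ge n-1/2$. Hence, Corollary 1 would be false if Step 3 were defined by (9).

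### B. Study of the Loss Bound

The next example shows that (8) is asymptotically tight, and that $T^o\to\infty$ alone does not imply $T^*/T^o\to1$.

*Example 2:* Let $M\ge2$, $\theta=0$, $W=P_T=1$, and $f_i(\gamma)=\gamma^2/(1+\gamma^2)$. The assumptions hold because $f_i''$ has the sign of $1-3\gamma^2$. Take $A_1=1/(2M)$ and $R_1^{\max}=1$. For $i\ge2$, take $A_i=1/M$ and $R_i^{\max}=M$.

We have $f_i(\gamma)\le\gamma/2$, with equality at $\gamma=1$. Therefore $\lambda_1^{\max}=M$, while $\lambda_i^{\max}=M/2$ and $P_i(M/2)=1$ for $i\ge2$. Since $P_1(M/2)>0$, rule (5) gives $K=1$, and so $T^*\le1$. Serving mobile 2 alone gives $M/2$, which is also the right side of (8). The loss thus lies between $M/2-1$ and $M/2$, and $T^*/T^o\to0$.

### C. Study of the Uniqueness of the Price

Proposition 2 does not require the equilibrium price to be unique, but uniqueness is easy to settle. Adding (13) in Appendix III to the same inequality with the prices exchanged shows that each $P_i$ is nonincreasing. Hence, all equilibrium prices give the same powers.

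If at least two mobiles receive power, then $0<P_i^*<P_T$ for some $i$. The first-order condition $\lambda^*=(\partial u_i/\partial P)(R_i^*,P_i^*)$ then makes the price unique, as stated in [1]. If one mobile receives all the power, the price need not be unique. For instance, mobile 2 of Example 2, placed alone in a cell, requests $P_T$ at every price up to its maximum willingness to pay.

## V. Conclusion

Under the assumptions of [1], and with throughput-maximizing rates, the one-mobile loss bound can be proved without solving for the rates. A scaling argument and the curvature assumption give an equilibrium price. Once that price is available, weak duality gives the optimality condition and the loss bound together.

## Appendix I: Proof of Lemma 1

We drop the index $i$. Suppose that $(R,P)$ and $(R',P')$ are best responses with $P<P'$. By (4), $w(\lambda)>0$, so $R,R'>0$ and $0<P<P_T$.

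If $R<R^{\max}$, then $(tR,tP)\in B$ for some $t>1$. Since $s(tP)\ge ts(P)$, this pair has net utility at least $tw(\lambda)>w(\lambda)$, which is impossible. Hence, $R=R^{\max}$.

Differentiating (2), and using the identity $s''=2\theta(s')^2/(W+\theta s)$, we obtain

$$\frac{\partial u}{\partial r}(r,p)=f(\gamma)-\gamma f'(\gamma),\qquad\frac{\partial^2u}{\partial p^2}(R^{\max},p)=\frac{s'(p)^2}{W+\theta s(p)}\,E(\gamma),\tag{10}$$

where in each formula $\gamma$ is $s(p)$ divided by the rate.

Put $\gamma_0=s(P)/R$. The function $p\mapsto u(R,p)-\lambda p$ has an interior maximum at $P$, so its derivative vanishes there and $E(\gamma_0)\le0$. By (d), $E<0$ on $(\gamma_0,\infty)$. As $s$ is strictly increasing, (10) shows that this function is strictly concave on $[P,P_T]$. Therefore,

$$u(R,P')-\lambda P'<w(\lambda).\tag{11}$$

It remains to check that a lower rate does not help at the power $P'$. On $(\gamma_0,\infty)$, the inequalities $E<0$ and $f'\ge0$ give $f''<0$. So $f(\gamma)-\gamma f'(\gamma)$, whose derivative is $-\gamma f''(\gamma)$, increases there. It is nonnegative at $\gamma_0$, since otherwise, by (10), a slightly lower rate would improve $(R,P)$.

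Every $r\in(0,R]$ satisfies $s(P')/r>\gamma_0$. Hence, by (10), $u(\cdot,P')$ is increasing on $(0,R]$, and $u(R',P')\le u(R,P')$. Together with (11), this shows that $(R',P')$ is not a best response, a contradiction.

## Appendix II: Proof of Proposition 1

We use the usual compactness argument behind Berge's maximum theorem [12]. Let $\lambda_n\to\lambda$. Since $u_i$ is continuous and $B_i$ is compact, every limit point of $P_i(\lambda_n)$ is the power of a best response at $\lambda$. Such a limit point is at most $P_i(\lambda)$, and by Lemma 1 it equals $P_i(\lambda)$ if $\lambda<\lambda_i^{\max}$. Thus, $D$ is upper semicontinuous everywhere and continuous on $[0,\lambda_K^{\max})$.

Each $u_i$ is nondecreasing in the power, so $D(0)=KP_T\ge P_T$. By upper semicontinuity, there is a largest $\lambda^*\in[0,\lambda_K^{\max}]$ with $D(\lambda^*)\ge P_T$. If $D(\lambda^*)>P_T$, then $\lambda^*<\lambda_K^{\max}$ by (5), and continuity at $\lambda^*$ contradicts maximality. Hence, $D(\lambda^*)=P_T$.

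## Appendix III: Proof of Proposition 2

Consider a feasible allocation with throughput $T$ and total power $S>0$. As in [1, Prop. 1], multiply all powers by $P_T/S$. In (1), this has the effect of multiplying each $A_i$ by $S/P_T\le1$, so no throughput decreases. By (3), for every $\lambda\ge0$,

$$T\le\sum_{i:P_i>0}u_i\!\left(R_i,\frac{P_TP_i}{S}\right)\le\lambda P_T+\sum_{i:P_i>0}w_i(\lambda).\tag{12}$$

The resulting bound on $T$ also holds when $S=0$, since then $T=0$.

Let $g(\lambda)=\lambda P_T+\sum_{i=1}^Kw_i(\lambda)$. In the output, the selected mobiles use best responses at $\lambda^*$ whose powers sum to $P_T$. Hence, $T^*=g(\lambda^*)$, and (12) with $\lambda=\lambda^*$ proves optimality for the selected mobiles. By (4), $w_i(\nu)=0$ for $i>K$, so (12) with $\lambda=\nu$ gives $T^o\le g(\nu)$.

A best response at one price $\lambda'$ remains available at any other price $\lambda$. Thus,

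$$w_i(\lambda)\ge w_i(\lambda')+(\lambda'-\lambda)P_i(\lambda').\tag{13}$$

Taking $\lambda=\lambda^*$ and $\lambda'=\nu$ and summing over $i\le K$, we obtain

$$0\le T^o-T^*\le g(\nu)-g(\lambda^*)\le(\nu-\lambda^*)\big(P_T-D(\nu)\big),$$

which is (6).

The right side can be positive only if $\nu=\mu>\lambda^*$ and $D(\mu)<P_T$. In that case $K<M$, and the maximality of $K$ in (5) gives $P_T-D(\mu)<P_{K+1}(\mu)$. So the output is optimal unless (7) holds.

If (7) holds, the right side of (6) is less than $\mu P_{K+1}(\mu)$. Since $w_{K+1}(\mu)=0$, this number equals $\max_Ru_{K+1}(R,P_{K+1}(\mu))$, which proves (8).

## References

[1] J.-W. Lee, R. R. Mazumdar, and N. B. Shroff, "Joint resource allocation and base-station assignment for the downlink in CDMA networks," *IEEE/ACM Trans. Netw.*, vol. 14, no. 1, pp. 1–14, Feb. 2006.

[2] ——, "Downlink power allocation for multi-class CDMA wireless networks," in *Proc. IEEE INFOCOM*, vol. 3, 2002, pp. 1480–1489.

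[3] ——, "Downlink power allocation for multi-class wireless systems," *IEEE/ACM Trans. Netw.*, vol. 13, no. 4, pp. 854–867, Aug. 2005.

[4] S.-J. Oh and K. M. Wasserman, "Optimality of greedy power control and variable spreading gain in multi-class CDMA mobile networks," in *Proc. ACM Mobicom*, 1999, pp. 102–112.

[5] V. Rodriguez and D. J. Goodman, "Power and data rate assignment for maximal weighted throughput in 3G CDMA," in *Proc. IEEE WCNC*, 2003.

[6] G. B. Dantzig, "Discrete-variable extremum problems," *Oper. Res.*, vol. 5, no. 2, pp. 266–288, 1957.

[7] H. Everett III, "Generalized Lagrange multiplier method for solving problems of optimum allocation of resources," *Oper. Res.*, vol. 11, no. 3, pp. 399–417, 1963.

[8] J.-P. Aubin and I. Ekeland, "Estimates of the duality gap in nonconvex optimization," *Math. Oper. Res.*, vol. 1, no. 3, pp. 225–245, 1976.

[9] M. Udell and S. Boyd, "Bounding duality gap for separable problems with linear constraints," *Comput. Optim. Appl.*, vol. 64, no. 2, pp. 355–378, 2016.

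[10] S. S. Dey and J. Xu, "Asymptotically strong dual of smooth nonconvex problems: A smooth Shapley-Folkman perspective," arXiv:2601.19003, 2026.

[11] V. Srivastava and F. Bullo, "Knapsack problems with sigmoid utilities: Approximation algorithms via hybrid optimization," *Eur. J. Oper. Res.*, vol. 236, pp. 488–498, 2014.

[12] C. Berge, *Topological Spaces*. Edinburgh, U.K.: Oliver and Boyd, 1963.
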